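# A SQUARE-ROOT LAW FOR META-REINFORCEMENT LEARNING WITH A FIXED NUMBER OF UNIFORMLY REDRAWN HIDDEN TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based meta-reinforcement learning is often applied to environments whose hidden task changes during an episode. Existing return guarantees for this setting contain a policy-shift term and do not say how much data is needed. We study tabular environments with $S$ states, $A\ge2$ actions and horizon $H$. At each step, with a known probability $\lambda$, the task is redrawn uniformly from a fixed number $M\ge3$ of tasks. We prove that, as $\lambda\to0$, the minimax number of episodes for learning a $1/8$-optimal meta-policy is
$$\exp\big(\lambda^{-1/2+o(1)}\big),$$
provided that $H\ge\lambda^{-6}$, $S\ge\exp(C\log^2(1/\lambda))$ and $\log(SAH)=\lambda^{-o(1)}$. The exponent is thus the square root of the mean task lifetime. The upper bound uses branched rollouts in the real environment. It needs no observability, separation or coverage assumption, but it is not computationally efficient. If some tasks have probability as small as $\lambda$, the lower bound rises to $\exp(\Omega(1/\lambda))$.

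## 1 INTRODUCTION

Meta-reinforcement learning (meta-RL) trains a history-dependent policy, or **meta-policy**, that adapts to an unobserved task. Model-based methods first learn a history-dependent predictor, or **meta-model**. Hiraoka et al. (2021) analysed this approach without assuming that the task is constant within an episode. In most of their benchmarks, a running direction, a crippled leg or a set of physical parameters is resampled as the episode proceeds.

Their theorems bound the gap between real and predicted returns by the meta-model error on the data and by the shift between the data-collection policy and the new policy. The second term remains when the first is zero. *It is therefore unclear which data make a meta-model reliable for its own optimal policy, and how many episodes this takes.*

Two existing theories suggest very different answers. With no task changes, a fixed number of tasks can be learned from polynomially many episodes (Kwon et al., 2024). Guarantees based on forgetting the past have an exponent at least proportional to the forgetting time, which would be $1/\lambda$ here. We show that, for uniformly redrawn tasks, the answer lies strictly between these two.

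Sections 2 and 3 cover earlier work and the model. Section 4 defines the data-collection policy, Section 5 states the guarantee and its limit, and Section 6 gives the algorithm. The proofs are in the appendix.

Our contributions concern tabular environments with a fixed number of tasks and a small, known redraw probability $\lambda$.

**1.** Suppose every task has probability bounded below and $\log(SAH)=\lambda^{-o(1)}$. Then a meta-model error of $\exp(-\lambda^{-1/2-o(1)})$ on branched rollouts makes the meta-model accurate for its own policy, on average over the candidate models (Theorem 1). There is no policy-shift term. This gives a learning algorithm (Theorem 3).

**2.** Three uniformly redrawn tasks require $\exp(\Omega(\lambda^{-1/2}))$ episodes, once $H$ is a sufficiently large polynomial and $S$ a sufficiently large quasi-polynomial in $1/\lambda$ (Theorem 2). The same theorem shows that the lower bound on task probabilities in the first result cannot be dropped.

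## 2 RELATED WORK

**Meta-RL with changing tasks:** Nagabandi et al. (2019) and Liang et al. (2024) give practical methods for within-episode task changes. Hiraoka et al. (2021) extend the return bounds of Janner et al. (2019) to this setting. These works do not determine sample complexity.

**Latent Markov decision processes:** For $\lambda=0$, Kwon et al. (2021) prove a lower bound of order $(SA/M)^M$. Kwon et al. (2023; 2024) prove upper bounds that are polynomial for fixed $M$, first for shared dynamics and then in general. Their arguments use the constancy of the task.

**Partially observable Markov decision processes:** Liu et al. (2022) and Golowich et al. (2022) assume that observations reveal the hidden state in a quantitative sense. Jordan & Kamgarpour (2026) assume uniformly positive transition and observation probabilities. Their bound is exponential in a window length that scales with the inverse forgetting rate. We know of no earlier bound for our model with exponent $o(1/\lambda)$.

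Appendix A.1 lists the techniques that we borrow.

## 3 PRELIMINARIES

**Meta-RL with task redraws:** A model $\theta$ consists of $M$ transition kernels $P_i(s'|s,a)$ and a task distribution $p$. An episode has $H$ steps and starts in a fixed state, with a task drawn from $p$. The current task generates each transition. After each transition, with probability $\lambda$, the task is replaced by an independent draw from $p$. The agent sees states and actions, but neither tasks nor redraws.

A model is **$p_0$-balanced** if $\min_ip_i\ge p_0$. The learner knows $M$, $\lambda$, $p_0$ and a reward function of $(s,a)$ with values in $[0,1]$. Task-dependent rewards with finitely many values can be included in the state. We write $V_\theta(\pi)$ for the expected average reward and $P^\pi_\theta$ for the trajectory law. The real environment is $\theta^*$, abbreviated by the subscript $*$. Optimality is with respect to all meta-policies.

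**Notation:** A history $h$ is a sequence of steps $z=(s,a,s')$. Its first $t$ steps are $h_t$, and its steps $t+1,\dots,t'$ are $h_{t,t'}$. We factor $P_\theta^\pi(h)=\pi(h)P_\theta(h)$, where $\pi(h)$ is the product of the action probabilities.

Vectors in $\mathbb R^M$ are multiplied coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm. Constants $C$ and $O(\cdot)$ depend only on $M$. For the upper bounds we assume $\lambda\le10^{-3}$ and $\epsilon\le1/8$, and set
$$\alpha=\lambda p_0,\qquad T=\lceil\lambda^{-1/2}\rceil,\qquad L=\log\frac{SAH}{\epsilon\alpha},\qquad \rho=\exp\sqrt{\log T\,\log L}.$$
Then $\rho\ge2$ and $\lambda T\le\min(1/16,\,2/T)$.

**Lemma 1** (Finite memory). *Let $\theta$ be $p_0$-balanced and $\zeta\in(0,1)$. There is a Markov decision process $R$ whose state consists of the time, the curren…$s$, and a deterministically updated memory, such that $e^{-\zeta}P_\theta(h)\le R(h)\le e^\zeta P_\theta(h)$ for all $h$. The memory lies in a set of size at most $(1+H^2\zeta^{-1}\log(1/\alpha))^M$ that does not depend on $\theta$.*

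Let $\pi_\theta$ be a deterministic optimal Markov policy of this process for $\zeta=\epsilon$. It is a finite-memory meta-policy and is $2\epsilon$-optimal in $\theta$.

## 4 FORMULATING DATA COLLECTION WITH BRANCHED META-ROLLOUTS

Hiraoka et al. branch rollouts inside the meta-model. We branch them in the real environment in order to test meta-models.

**Definition 1.** Let $\mu$ be a finitely supported distribution on models. The meta-policy $\nu_\mu$ draws $t_0$ uniformly from $\{0,\dots,H\}$ and $\theta\sim\mu$, and follows $\pi_\theta$ for $t_0$ steps. It then **branches** at time $t_0$, at every later multiple of $T$, and with probability $1/T$ at every other later time. From one branch to the next it uses one of two rules, chosen by a fair coin:

- play uniformly random actions;
- follow $\pi_{\theta'}$ for a fresh $\theta'\sim\mu$, starting from a uniformly random memory value.

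A **block** is the stretch between two consecutive multiples of $T$.

## 5 PERFORMANCE GUARANTEES OF MODEL-BASED META-RL

### 5.1 PERFORMANCE GUARANTEE WITHOUT A POLICY-SHIFT TERM

**Theorem 1.** *Let $\theta^*$ and all models in the support of $\mu$ be $p_0$-balanced, with $\lambda\le10^{-3}$. For a sufficiently large $C$, put*
$$\ell=\frac{(\rho L)^C}{p_0\sqrt\lambda},\qquad \eta=e^{-\ell}.$$
*Then*
$$\mathbb E_{\theta\sim\mu}\Big[\mathbf 1\{D_{TV}(P_\theta^{\nu_\mu},P_*^{\nu_\mu})\le\eta\}\;D_{TV}(P_\theta^{\pi_\theta},P_*^{\pi_\theta})\Big]\le10\epsilon .$$

The square root arises as follows. A task with posterior probability $\beta$ is swamped by fresh redraws of itself after about $\beta/\lambda$ steps. We show that about $1/\beta$ branches carry such a task across one block, even though the guiding policies come from other models. In total it needs about $(\beta/\lambda)/(\beta T)\approx\lambda^{-1/2}$ branches, whatever $\beta$ is.

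### 5.2 LIMITS OF ANY PERFORMANCE GUARANTEE

**Theorem 2.** *There are absolute constants $c,C,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, $\omega\in[\lambda,1/3]$, $A\ge2$, $H\ge\lambda^{-6}$ and $S\ge\exp(C\log^2(1/\lambda))$. Consider three-task environments with the known task distribution $(1-2\omega,\omega,\omega)$. Any algorithm that returns a $1/8$-optimal meta-policy with probability at least $3/4$ in all of them needs at least $\exp(c/\sqrt{\lambda\omega})$ episodes.*

The exponent is of order $\lambda^{-1/2}$ for $\omega=1/3$ and of order $1/\lambda$ for $\omega=\lambda$.

## 6 META-POLICY OPTIMIZATION BY META-MODEL ELIMINATION

Let $\Theta$ be a finite set of $p_0$-balanced models. Choose it so that every such model is within total variation $\eta/10$ of a member under all meta-policies.

**Algorithm 1.** Set $v=1$ and repeat:

1. Let $\Theta_v$ contain the remaining models with $V_\theta(\pi_\theta)\ge v$. While it is empty, decrease $v$ by $\epsilon$.
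2. Let $\mu$ be uniform on $\Theta_v$. Collect $n$ episodes with $\nu_\mu$.
3. Consider the events $\{P^{\nu_\mu}_{\theta'}>P^{\nu_\mu}_{\theta''}\}$ for $\theta',\theta''\in\Theta$. Remove every model that mispredicts the frequency of one of them by more than $\eta/5$.
4. If less than an $\epsilon$ fraction of $\Theta_v$ was removed, return the mixture of $\pi_\theta$ over $\theta\sim\mu$.

**Theorem 3.** *Let $\theta^*$ be $p_0$-balanced and $\lambda\le10^{-3}$. For suitable $\Theta$ and $n$, Algorithm 1 returns a $15\epsilon$-optimal meta-policy with probability at least $1-\delta$, using $e^{O(\ell)}\log(2/\delta)$ episodes.*

**Corollary 1** (Square-root law). *Fix $M\ge3$ and let $p$ be uniform. Let $\lambda\to0$, with $S,A,H$ as in Theorem 2 and $\log(SAH)=\lambda^{-o(1)}$. The minimax number of episodes for returning a $1/8$-optimal meta-policy with probability $3/4$ is $\exp(\lambda^{-1/2+o(1)})$.*

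## 7 CONCLUSION

For a fixed number of at least three uniformly redrawn tasks, and in the regime of Corollary 1, the sample complexity of meta-RL is exponential in the square root of the task lifetime. Branched data collection attains this rate. We have not addressed running time, the $o(1)$ term, or whether the lower bound holds with polynomially many states.

## REFERENCES

- S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- L. Dubins. Rises and upcrossings of nonnegative martingales. Illinois J. Math., 1962.
- N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS, 2022.
- T. Hiraoka et al. Meta-model-based meta-policy optimization. ACML, 2021.
- M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model. NeurIPS, 2019.
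- P. Jordan, M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS, 2021.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. ICML, 2023.
- J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable. NeurIPS, 2024.
- A. Liang et al. DynaMITE-RL. NeurIPS, 2024.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. JACM, 1992.
- A. Nagabandi et al. Learning to adapt in dynamic, real-world environments through meta-reinforcement learning. ICLR, 2019.

# A APPENDICES

## A.1 WHAT IS TAKEN FROM EARLIER WORK?

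Kwon et al. (2024) test models on concatenated policy segments. Lemma 2 adapts the induction on mixture components of Chen & Moitra (2019) and Kwon et al. (2023). Step 3 of Algorithm 1 uses Scheffé sets (Devroye & Lugosi, 2001).

The lower bound combines the decoy tasks of Kwon et al. (2021) with the random-point check of the sum-check protocol (Lund et al., 1992). The main new ingredients are Proposition 1 and the use of redraws to hide that check's soundness error.

## A.2 PROOFS OF LEMMA 1, THEOREM 3 AND COROLLARY 1

PROOF OF LEMMA 1: Every posterior of the current task has all coordinates at least $\alpha$. Run the Bayes filter, but round each coordinate up to a power of $e^{-\zeta/H^2}$, initially and after each update. The rounded vector is the memory, and $R$ predicts with its normalization. After an impossible step, reset the memory to its initial value.

Up to normalization, the update is a nonnegative linear map, so it preserves inequalities $c_1b\le b'\le c_2b$. Each rounding increases $\log(c_2/c_1)$ by at most $\zeta/H^2$. Hence each one-step prediction is within a factor $e^{\pm\zeta/H}$ of the true one. ∎

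PROOF OF THEOREM 3: By coupling, accuracy $O(\eta/H)$ in $p$ and in each row of each kernel suffices for $\Theta$. So we can take $\log|\Theta|=O(S^2A\ell)$. There are $O(\epsilon^{-2}\log|\Theta|)$ iterations. By Hoeffding's inequality, $n=e^{O(\ell)}\log(2/\delta)$ makes all frequencies accurate to $\eta/10$ with probability $1-\delta$.

The member $\theta^\circ$ that approximates $\theta^*$ is then never removed. Hence $v\ge\max_\pi V_*(\pi)-4\epsilon$ throughout. Under $\nu_\mu$, each survivor is within $2\eta/5$ of $\theta^\circ$, and so within $\eta$ of $\theta^*$. By Theorem 1, the output has value at least $v-\epsilon-10\epsilon$. ∎

PROOF OF COROLLARY 1: For the lower bound, take $\omega=1/M$ in Theorem 2 and split the task of probability $1-2\omega$ into $M-2$ copies. For the upper bound, take $\epsilon=1/120$ in Theorem 3. Since $L=\lambda^{-o(1)}$, also $\rho=\lambda^{-o(1)}$. ∎

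## A.3 CARRYING A TASK ACROSS A MARKOV CHAIN

Consider a Markov chain on times $0,\dots,T$ with at most $Q=e^{O(L)}$ states, each belonging to one time. Let $P(w)$ be the probability of a path $w$ given its first state. We consider only paths of positive probability.

**Definition 2.** A **weight system at a state $x$** consists of a vector $u(\emptyset)\ge\alpha$, a $p_0$-balanced $p$, and a vector $r(z)\ge0$ for each edge $z$. Let $r(w)$ be the product along $w$, and define $u(wz)=r(z)u(w)+\lambda p$ for paths from $x$. We require:

- $\sum_zP(z)r_i(z)\le1-\lambda$ for all $i$, where the sum is over the edges leaving any state reachable from $x$;
- $\big|\|u(w)\|-1\big|\le\xi_0:=(\alpha/4)^{M+1}$ for every path $w$ from $x$.

In our application, $r_i$ is the likelihood ratio of task $i$ to the chain. The second condition says that the tasks together reproduce the chain's law.

Let $\Gamma_g(y)=\sum_{w:x\to y}P(w)r_g(w)$ be the mass of task $g$ that reaches $y$. Put $\bar k=\lfloor\log T/\log\rho\rfloor$ and $\Lambda=L^C\rho^{2M}$.

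**Definition 3.** A list of states $(x;x_0,\dots,x_k)$ is **valid** if the following holds. For every weight system at $x$ and every $g$ with $u_g(\emptyset)\ge\Lambda\rho^{-k}$, some $j$ has $\Gamma_g(x_j)\ge e^{-CL^2}$.

Validity depends on the chain alone.

**Proposition 1.** *With probability at least $1-\epsilon/H$, a sample path $X$ admits nested partitions of $\{0,\dots,T-1\}$ into intervals, called windows, of depths $0,\dots,\bar k$, such that:*

1. *there are at most $(\rho L^C)^k$ windows of depth $k$;*
2. *if a depth-$k$ window has more than one point and starts at $t$, then $(X_t;x_0,\dots,x_k)$ is valid, where $x_j$ is the last state of its depth-$j$ ancestor.*

*Proof.* **Step 1: Random stops.** Let $\mathrm{hel}(\phi,\psi)=\sum(\sqrt\phi-\sqrt\psi)^2$. Its square root is a metric, it is at most the KL divergence, and
$$\psi\{\phi<\psi/4\}\le4\,\mathrm{hel}(\phi,\psi).\tag{1}$$

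Give each time of a run $Y$ an independent uniform mark in $[0,1)$. Let $\kappa\ge0$ be a function of the state that is at least $1$ at time $T$. The **$\kappa$-stop** is the first time after the start at which the mark is below $\kappa(Y_t)$.

Let $\phi(y)$ be the law of the stopped state from $y$. Let $\Phi_t$ be its conditional law given the states and marks up to time $t$, so that $\Phi_t=\phi(Y_t)$ before the stop. Let $I(y)$ be the expected one-step decrease in the entropy of $\Phi$ from $y$, with $I=0$ at time $T$. For stopping times $\tau\le\tau'$ no later than the stop, the chain rule gives
$$\mathbb E[\mathrm{hel}(\Phi_{\tau'},\Phi_\tau)\mid\mathcal F_\tau]\le\mathbb E\Big[\sum_{\tau\le t<\tau'}I(Y_t)\,\Big|\,\mathcal F_\tau\Big]\le\log Q.\tag{2}$$

**Step 2: The windows.** Each window of depth $j$ carries a function $\kappa_j$ and a set of states $B_j$. The depth-$0$ window is $\{0,\dots,T-1\}$. Its $\kappa_0$ is the indicator of time $T$, and $B_0$ contains all earlier states. A one-point window is its own only child.

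For a longer window with last state $x_j$, let $\phi_j,I_j$ correspond to $\kappa_j$. Let $\chi_j(y)$ be the probability of going from $y$ to $x_j$ with all states in $B_j$. With $y'$ denoting the next state, put
$$J_j(y)=\mathbb E\Big(\sqrt{\chi_j(y')/\chi_j(y)}-1\Big)^2,\qquad \kappa_{j+1}=\rho(\kappa_j+I_j+J_j),$$
where $J_j(y)=0$ if $\chi_j(y)=0$. Note that $J_j(x_j)=1$.

Cut the window into children from left to right. The child starting at $t$ receives
$$B_{j+1}=\{y\in B_0:\ \mathrm{hel}(\phi_l(y),\phi_l(X_t))\le\rho^{l-j-1}\text{ for all }l\le j\}.$$
It contains $t$. It extends within its parent as long as $X$ stays in $B_{j+1}$ and the sum of $\kappa_{j+1}$ along it is at most $1/2$.

**Step 3: Counting.** All objects attached to a depth-$l$ window are determined by the first and last states of the window and its ancestors. There are at most $Q^{2l+2}$ choices of these states. Fix one, an integer $c\ge1$, and $\delta\in\{\rho^{-1},\dots,\rho^{-\bar k}\}$. Except with probability $O(Q2^{-c})$, a window with these states and more than one point satisfies:

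- (a) $\chi_l(X_t)\ge2^{-c}$ throughout;
- (b) $\sum J_l(X_t)\le2c+1$;
- (c) $\sum I_l(X_t)\le3c\log Q$;
- (d) it contains at most $15c\log Q/\delta$ disjoint intervals $(t,t']$ with $\mathrm{hel}(\phi_l(X_t),\phi_l(X_{t'}))>\delta$.

For (a), take a union bound over states with $\chi_l<2^{-c}$.

For (b), multiply the factors $\sqrt{\chi_l(X_{t+1})/\chi_l(X_t)}\big/(1-J_l(X_t)/2)$ until $X$ reaches $x_l$ or $\chi_l$ vanishes. The product is a martingale of mean one. At $x_l$ it is at least $\exp(\frac12\sum J_l)$, with the last point omitted from the sum. Apply Markov's inequality.

For (c) and (d), consider a nondecreasing adapted process whose increments and conditional expected remaining growth are at most $D$. It exceeds $3cD$ with probability at most $2^{-c}$, by $c$ applications of Markov's inequality. By (2), this applies to $\sum I_l$ before the $\kappa_l$-stop, with $D=\log Q$.

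It also applies, with $D=5\log Q/\delta$, to the number of successive times at which $\Phi$ has moved by more than $\delta/4$ in $\mathrm{hel}$ since the previous such time. If no stop occurs in the window, each interval in (d) contains one of these times. Given $X$, no stop occurs with probability at least $1/2$, because $\sum\kappa_l\le1/2$. This proves (c) and (d).

A union bound with $c=O(L^2)$ gives (a)–(d) for all windows with probability $1-\epsilon/H$.

Let $n_j$ count the windows of depth $j$. Every child but the last would violate one of its conditions if extended by a point. In each parent, at most $4\sum\kappa_{j+1}=O(\rho c\log Q)$ children would violate the sum condition, by (b) and (c). The other violations are counted by (d). Hence
$$n_{j+1}\le O(L^3)\sum_{l\le j}\rho^{j+1-l}n_l,$$
which gives assertion 1.

**Step 4: An independent run.** Fix a window as in assertion 2, with first state $x$, and all objects of its ancestors. Fix a weight system at $x$ with $\beta:=u_g(\emptyset)\ge\Lambda\rho^{-k}$. Put
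$$c_1=\frac1{2^{M+1}(k+1)},\qquad\vartheta=\frac{c_1^M}{4M},\qquad\psi_l=\phi_l(x).$$

Run a fresh marked path $Y$ from $x$. Let $\tau_k\le\dots\le\tau_0$ be its $\kappa_l$-stops, and $\Phi^l$ the corresponding conditional laws. Let $\tau_{k+1}$ be its starting time.

We define $M$ rounds, with $l_0=k$. Round $m$ starts at time $\tau=\tau_{l_{m-1}}$.

- Let $j_m$ be the largest $j<l_{m-1}$ with $\chi_j(Y_\tau)\ge\chi_j(x)/4$.
- Let $l_m$ be the largest $l<j_m$ for which the path $\sigma$ from time $\tau$ to time $\tau_l$, with endpoint $y'$, satisfies
$$r_g(\sigma)\le\vartheta\rho^{j_m-l}/64,\qquad\Phi^l_\tau(y')\le4\psi_l(y').\tag{3}$$

If an index does not exist, set it and all later indices to $-1$. We show that this is unlikely.

First, the sum of $\kappa_i(Y_t)$ over $\tau_{i+1}\le t<\tau_i$ has conditional expectation at most $2$. Its first term, if present, is at most $1$. Each later term has expectation at most the probability of stopping at that time. Also $I_l+J_l\le\rho^{l-i}\kappa_i$ for $l<i$, and the event $\{l_m\le i\}$ is known at time $\tau_{i+1}$. With $a_m=\mathbb E\rho^{-l_m}$, it follows that for $l<k$,
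$$\mathbb E\sum_{t<\tau_{\max(l_m,l+1)}}(I_l+J_l)(Y_t)\le\sum_{i>l}2\rho^{l-i}\Pr(l_m\le i)\le4\rho^la_m.\tag{4}$$

Next, the function $\varphi(b)=(1-\sqrt b)_+^2$ satisfies
$$\varphi(bs)\le\varphi(b)+\varphi'(b)\,b(s-1)+(\sqrt s-1)^2\qquad(b>0,\ s\ge0).$$
For $b\ge1$ this follows from monotonicity. For $b<1$, the number $(1-\sqrt{bs})^2$ exceeds the first two terms by $\sqrt b(\sqrt s-1)^2$.

Apply the inequality to $\chi_j(Y_t)/\chi_j(x)$, frozen at its first zero. This is a martingale until $\tau_{j+1}$, because $\kappa_{j+1}(x_j)\ge1$. So $\varphi$ of it has drift at most $J_j$. By (4) and Markov's inequality,
$$\Pr(j_m<j)\le\Pr(l_{m-1}\le j)+16\rho^ja_{m-1}\le17\rho^ja_{m-1}.$$
Hence $\mathbb E\rho^{-j_m}\le17(k+1)\rho\,a_{m-1}$.

The first test in (3) is controlled by Markov's inequality, since $r_g$ is a supermartingale. The second is controlled by (1), (2) and (4). Thus
$$\Pr(l_m<l)\le(64/\vartheta)\rho^l\,\mathbb E\rho^{-j_m}+16\rho^la_{m-1}.$$
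Therefore $a_m\le O((k+1)^2\rho^2/\vartheta)\,a_{m-1}$. Since $a_0=\rho^{-k}$ and $k=O(L)$, the choice of $\Lambda$ gives
$$\Pr(l_M=-1)\le a_M\le\beta/16.\tag{5}$$

Now weight paths by $r_g$. Averaging $\|u(wz)\|=\langle r(z),u(w)\rangle+\lambda$ over $z$ gives
$$\sum_iu_i(w)\Big(1-\lambda-\sum_zP(z)r_i(z)\Big)\le2\xi_0.$$
Since $u_i\ge\alpha$, we get $\sum_zP(z)r_g(z)\ge1-2\lambda$. Complete paths therefore have weighted mass at least $7/8$. Each of the following sets has weighted mass at most $1/8$:

- paths with $l_M=-1$, by (5) and $r_g\le2/\beta$;
- paths with a prefix on which $r_g<1/8$;
- paths that visit a state with $\Gamma_g<1/(8Q)$.

Call a round **good** if $l_m\ge0$, its starting state has $\Gamma_g\ge1/(8Q)$, and the path leading to it has $r_g\ge1/8$. Paths with $M$ good rounds have weighted mass at least $1/2$.

**Step 5: Each round removes a task.** For a state $y$ reachable from $x$, define the seminorm
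$$\mathrm{osc}_y(f)=\max_{w,w':x\to y}\langle f,u(w)-u(w')\rangle .$$
For any path $\sigma$ from $y$ to $y'$, we have $u(w\sigma)-u(w'\sigma)=r(\sigma)(u(w)-u(w'))$. Hence
$$\mathrm{osc}_y(r(\sigma)f)\le\mathrm{osc}_{y'}(f).\tag{6}$$

For $n\le M$, put $o_n=2\xi_0(4/\alpha)^n\le\lambda T$. Let $G_n(y)$ be the largest $f(g)$ over $f\in[0,1]^M$ with at most $M-n$ nonzero coordinates and $\mathrm{osc}_y(f)\le o_n$. Then $G_0=1$ and $G_M=0$.

Suppose, for a contradiction, that $\Gamma_g(x_j)<\alpha\vartheta2^{-c}/(16Q)$ for all $j$. Consider a round $m$ whose start $y$ meets the last two conditions of a good round. With $\sigma$ its path and $y'$ its endpoint, we claim that
$$G_{n+1}(y)\ge c_1\,\mathbb E[r_g(\sigma)G_n(y');\,l_m\ge0\mid\mathcal F_\tau]-\vartheta.\tag{7}$$

Let $f_{y'}$ attain $G_n(y')$. Split the expectation by the value of $l_m$ and the support of $f_{y'}$. Let $l$ and $\mathcal I$ give the largest part, and reset $f_{y'}$ to zero when its support is not $\mathcal I$. Write $j=j_m$ and
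$$F=\mathbb E[r(\sigma)f_{y'};\,l_m=l\mid\mathcal F_\tau].$$
It suffices to prove $G_{n+1}(y)\ge F(g)/2$ when $F(g)>2\vartheta$.

For $Z\in B_j$ reachable from $x$, let $F_Z=\mathbb E[r(\sigma)f_{y'}]$ for a fresh run from $Z$ to its $\kappa_l$-stop. Both $F$ and $F_Z$ lie in $[0,1]^M$ and vanish outside $\mathcal I$. By (6), their oscillations at $y$ and $Z$ are at most $o_n$.

*A lower bound at every such $Z$.* Let $\gamma(y')$ be the conditional $r_g$-weighted mass of ending the round at $y'$ with $l_m=l$. By (3), the unweighted mass is at most $4\psi_l(y')$. If $\gamma(y')>0$, some path to $y'$ therefore has $u_g\ge\beta\gamma(y')/(32\psi_l(y'))$. So every path to $y'$ has
$$\langle f_{y'},u\rangle\ge\frac{\beta f_{y'}(g)\gamma(y')}{32\psi_l(y')}-o_n.$$

Both $x$ and $Z$ lie in $B_j$. By (1) and the triangle inequality, the set $\{\phi_l(Z)<\psi_l/4\}$ has $\psi_l$-mass at most $16\rho^{l-j}$. By (3), it has $\gamma$-mass at most $\vartheta$. Average the last display under $\phi_l(Z)$ outside this set. The terms $\lambda p$ added after $Z$ contribute at most $\lambda T$. Thus every path $w$ to $Z$ satisfies
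$$\langle F_Z,u(w)\rangle\ge\frac{\beta(F(g)-\vartheta)}{128}-2\lambda T>8\lambda T,\tag{8}$$
where we used $\beta\ge\Lambda/T\ge\Lambda\lambda T/2$.

*Reducing the support.* If $F$ vanishes somewhere on $\mathcal I$, it already has a smaller support and we are done. Otherwise, for a nonempty path $\sigma$ from $y$ to $Z\in B_j$, define
$$q^\sigma(i)=r_i(\sigma)F_Z(i)/F(i)\qquad(i\in\mathcal I).$$
Let $q_-$ and $q_+$ be its minimum and maximum.

Suppose $q_+-q_-\ge\frac\alpha4(1+q_+)$ for some $\sigma$. Then
$$F=\frac{(q^\sigma-q_-)F}{q_+-q_-}+\frac{(q_+-q^\sigma)F}{q_+-q_-}.$$
Both summands lie in $[0,1]^M$ and have smaller support. By (6), their oscillations are at most $4o_n/\alpha=o_{n+1}$. One has $g$-coordinate at least $F(g)/2$, as required.

It remains to exclude the case in which no such $\sigma$ exists. In that case $q^\sigma(g)\ge\alpha$ implies $q_-\ge\alpha/2$, and $q^\sigma(g)<\alpha$ implies $q_+\le2\alpha$.

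Some path from $y$ to $x_j$ inside $B_j$ has $r_g<2\alpha\vartheta$. Otherwise we would have $\Gamma_g(x_j)\ge\Gamma_g(y)\chi_j(y)\,2\alpha\vartheta$, contrary to our supposition, since $\chi_j(y)\ge2^{-c}/4$ by (a). This path has $q(g)<\alpha$. Let $\sigma$ be its shortest nonempty prefix with $q^\sigma(g)<\alpha$, and let $Z$ be its endpoint.

Expand $\langle F_Z,u\rangle$ along $\sigma$. The weight present at $y$ contributes at most $4\alpha$. The term $\lambda p_i$ added at the end $Z'$ of a nonempty prefix $\sigma'$ is multiplied by
$$F_{Z'}(i)\,q^\sigma(i)/q^{\sigma'}(i)\le4,$$
or by $F_Z(i)\le1$ if $\sigma'=\sigma$. The total is at most $4\alpha+4\lambda T$, contradicting (8). This proves (7).

Finally, let $e_m$ be the $r_g$-weighted expectation of $G_{M-m}$ at the end of round $m$, on the event that rounds $1,\dots,m$ are good. Then $e_0=0$ and $e_M\ge1/2$, while (7) gives $e_{m-1}\ge c_1e_m-\vartheta$. So $0\ge c_1^M/2-M\vartheta>0$, a contradiction. Hence some $\Gamma_g(x_j)\ge e^{-O(L^2)}$. ∎

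## A.4 PROOF OF THEOREM 1

The next lemma lets us replace most blocks of a trajectory by blocks that $\nu_\mu$ can produce.

**Lemma 2.** *Let $d\in\mathbb R^M$, and let $a_j,b_j\ge0$ be at most $H$ pairs of vectors. Suppose that*
$$\Big|\Big\langle d,\prod_{j\in\mathcal J}a_j\prod_{j\notin\mathcal J}b_j\Big\rangle\Big|\le\eta'\quad\text{whenever }|\mathcal J|<M.$$
*Put $\gamma=d\prod_ja_j$ and fix $\kappa\in(0,1]$. Call $i$ covered if all $a_j(i)>0$ and $\prod_j\min(1,b_j(i)/a_j(i))\ge\kappa$. Then, for $0<\epsilon_2\le1/(2H)$,*
$$\Big|\sum_i\gamma_i\Big|\le\sum_{i\text{ uncovered}}|\gamma_i|+2H\epsilon_2\|\gamma\|+\Big(\frac4{\epsilon_2\kappa}\Big)^M\eta'.$$

*Proof.* By continuity, assume all $a_j>0$, and put $q_j=b_j/a_j$. We induct on the support size $n$ of $\gamma$, with $n$ in place of $M$. The hypothesis reads $|\langle\gamma,\prod_{j\notin\mathcal J}q_j\rangle|\le\eta'$ for $|\mathcal J|<n$. We may assume that the support contains a covered index $g$. Let $q_{j-}$ and $q_{j+}$ be the extremes of $q_j$ on the support, so $q_{j+}\ge\kappa$.

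Suppose $q_{j-}\ge(1-\epsilon_2)q_{j+}$ for all $j$. Then $\prod_jq_j(i)/q_j(g)$ is within $2H\epsilon_2$ of $1$ on the support. The case $\mathcal J=\emptyset$ gives the bound.

Otherwise choose a violating $j$ and write
$$\gamma=\frac{(q_j-q_{j-})\gamma}{q_{j+}-q_{j-}}+\frac{(q_{j+}-q_j)\gamma}{q_{j+}-q_{j-}}.$$
Both parts have smaller support, and their absolute values add up to that of $\gamma$. With $j$ deleted, each satisfies the hypothesis with $2\eta'/(\epsilon_2\kappa)$. Add the two inductive bounds. ∎

**Step 1: Residuals.** For a candidate $\theta$, put $D(z)=((1-\lambda)P_i(z))_i$, and let $D(h)$ be the product along $h$. For a reference law $R$ and a history $h$ of length $n$, define
$$U(h)=D(h)p+\lambda\sum_{t=1}^nR(h_t)D(h_{t,n})p,\qquad\Xi=\|U\|-R,\qquad\Delta=P_\theta-R.$$
If $R=P_\theta$, then $U$ is the joint probability of the history and the current task. Subtracting this case from the general one gives
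$$\Xi(h)=\Delta(h)-\lambda\sum_{t=1}^n\Delta(h_t)\langle p,D(h_{t,n})\rangle,\tag{9}$$
$$\Delta(h)=\Xi(h)+\frac\lambda{1-\lambda}\sum_{t=1}^n\Xi(h_t)P_\theta(h_{t,n}).\tag{10}$$
Here $P_\theta(h_{t,n})$ starts from a fresh task. To obtain (10), note that the difference of the two vectors $U$ follows the unnormalized filter of $\theta$, with $\frac{\lambda}{1-\lambda}\Xi p$ added at each step.

Put $u=U/R$ and $\mathrm{err}=\|u\|-1$. Then $u(hz)=r(z)u(h)+\lambda p$, where $r(z)=D(z)/R(z|h)$.

**Step 2: Two approximations of $\theta^*$.** Let $\xi=\epsilon\xi_0/(100H)$. A step is **usable** if some task of $\theta^*$ gives it probability at least $\xi/(SH)$. A history is usable if all its steps are. Apply Lemma 1 to $\theta^*$ twice.

- The **fine** process $R$ has accuracy $\zeta\le\xi$, chosen in Step 6, and $Q_f$ states.
- The **coarse** process $R'$ has accuracy $\xi$, and each of its transitions is conditioned on being usable.

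Unless stated otherwise, $u$, $r$ and $\mathrm{err}$ refer to $R$. Usable steps have $R$-probability at least $e^{-O(L)}$. On usable histories, $R$ and $R'$ agree within $e^{\pm4\xi}$, so their vectors $u$ agree within $e^{\pm8\xi}$.

Each $\pi_{\theta'}$ turns $R'$ into a Markov chain on pairs of a coarse state and a memory value. These chains share a state set of size $Q=e^{O(L)}$, which does not depend on $\zeta$.

**Step 3: Typical trajectories.** Draw $\theta\sim\mu$, and draw $h$ from $R$ under $\pi_\theta$. Call a fine state **common** if a usable history reaches it with probability at least $\epsilon/Q_f$ in this experiment. There are $N=e^{O(L^2)}$ lists in Definition 3. Call a list common if it is valid for the chain of $\pi_{\theta'}$ with $\mu$-probability at least $\epsilon/N$.

Except with probability $6\epsilon$, the following hold.

- (i) The history $h$ is usable and visits only common fine states.
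- (ii) Every list that is valid for $\pi_\theta$ is common.
- (iii) The conclusion of Proposition 1 holds in every complete block.
- (iv) For every $t'$ and $g$, the sequence $t\mapsto r_g(h_{t',t})$ crosses each dyadic band in $[e^{-CL},e^{CL}]$ at most $O(L)$ times.

Items (i) and (ii) are union bounds. Item (iii) uses $R\le2R'$ on usable histories. For (iv), set $r=0$ on unusable steps, so that the sequence is a nonnegative supermartingale. Such a process upcrosses $[b,2b]$ at least $c$ times with probability at most $2^{-c}$ (Dubins, 1962).

Fix such a pair $(\theta,h)$ with $D_{TV}(P_\theta^{\nu_\mu},P_*^{\nu_\mu})\le\eta$. We prove by induction on $t$ that
$$|\mathrm{err}(h_tw)|\le\xi\quad\text{for every usable continuation }w\text{ within the block of step }t+1.\tag{11}$$
The empty continuation is included.

**Step 4: What the test guarantees.** Let $y$ be a common fine state at time $t$. Let $\bar u(y)$ be the mean of $u$ over the usable histories that reach $y$ in the experiment of Step 3, with $u$ always computed for our fixed $\theta$. Let $\mathrm{err}(y;\sigma)$ be the mean residual after appending $\sigma$. Let $\nu_t(\sigma)$ be the action probability of $\sigma$ under $\nu_\mu$ after a branch at $t$. It factorizes over blocks.

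With reference $P_*$, equation (9) gives $\sum\nu_\mu|\Xi|\le4\eta$ at every length. Changing the reference to $R$ changes $u$ by a factor within $e^{\pm2\zeta}$. Summing over usable $\sigma$ of any fixed length, we obtain
$$\sum_\sigma\nu_t(\sigma)R(\sigma|y)\,|\mathrm{err}(y;\sigma)|\le3\zeta+16(H+1)Q_f\eta/\epsilon\le4\zeta,\tag{12}$$
provided $\eta$ is small enough.

The branched policy plays any prescribed actions in a block with probability at least $A^{-T}/8$. So a usable $w$ within a block has $|\mathrm{err}(y;w)|\le e^{O(TL)}\zeta\le1$ for small $\zeta$. Since $\bar u\ge\alpha$, this also gives $r(w)\le2/\alpha$.

**Step 5: Surviving tasks are covered.** Assume (11) before time $t$. Then $\alpha\le u\le2$ along $h_t$, and $r\le2/\alpha$ on every segment of $h_t$. Fix $t'\le t$. For each complete block $j$ between $t'$ and $t$, let $a_j$ be the value of $r$ on that block of $h$. Put
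$$b_j=\sum_\sigma\nu(\sigma)D(\sigma),$$
where $\sigma$ ranges over the usable segments spanning the block whose first and last environment states agree with those of $h$. Here $\nu(\sigma)$ is its action probability after the branch at the start of the block.

Let $\epsilon_1=\alpha\xi/(16MH)$. We claim that every $g$ with $r_g(h_{t',t})\ge\epsilon_1$ is covered in the sense of Lemma 2, with
$$\kappa=e^{-\ell_0},\qquad\ell_0=(\rho L)^{O(1)}/(p_0\sqrt\lambda).$$

Fix a block, and let $\beta_j$ be the minimum of $u_g$ in it. We cross the block by two kinds of move, each starting with a branch.

- *Copy one step of $h$ by a random action.* This has $D_g$-weighted probability at least $e^{-O(L)}$, because $r_g\ge\epsilon_1\alpha^2/4$ on that step.
- *Jump from the start of a depth-$k$ window with more than one point to the end of one of its ancestors.* We use this when $\Lambda\rho^{-k}\le\beta_j/2$.

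To justify the jump, apply (11) at its starting time. For **every** policy $\pi_{\theta'}$, the coarse versions of $u$ and $r$ form a weight system on its chain. The window's list is common, by (ii) and (iii). So for some ancestor, an $e^{-O(L^2)}$ fraction of the policies carry $D_g$-mass $e^{-O(L^2)}$ to its last state. Guessing the memory value and the branch times costs a further factor $e^{-O(L)}$ per move.

Take the least $k$ with $\rho^k\ge2\Lambda/\beta_j$. If $k\le\bar k$, jump from each window reached that has more than one point, and then copy one step to reach the start of the next window. This takes at most $2(\rho L^C)^k$ moves. We can also always copy all $T$ steps. Since $L^{\bar k}\le\rho$, the number of moves needed is at most
$$(\rho L)^{O(1)}\min(T,1/\beta_j)\le\frac{(\rho L)^{O(1)}}{\beta_j+\lambda T}.$$
Moreover, $-\log\min(1,b_j(g)/a_j(g))$ is at most $O(L^2)$ times the number of moves.

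We now sum over blocks. The recursion for $u$ gives
$$\epsilon_1\le r_g(h_{t',t})=\frac{u_g(h_t)}{u_g(h_{t'})}\prod_{n=t'+1}^t\Big(1-\frac{\lambda p_g}{u_g(h_n)}\Big),$$
and hence $\sum_n1/u_g(h_n)=O(L/\alpha)$.

The partial products of $r_g$ stay in $[\epsilon_1\alpha/2,\,2/\alpha]$. By (iv), they vary by a factor greater than $4$ in only $O(L^2)$ blocks. These blocks need $O(L^2T)$ moves in total. In every other block, $u_g\le4\beta_j+4\lambda T$ throughout. Over those blocks,
$$\sum_j\frac1{\beta_j+\lambda T}=O\Big(\frac L{\alpha T}\Big)=O\Big(\frac{L}{p_0\sqrt\lambda}\Big).$$
This proves the claim.

**Step 6: Closing the induction.** Let $y_n$ be the fine state of $h_n$, and let $z_n$ be step $n$. Put
$$d_n=r(z_n)\bar u(y_{n-1})+\lambda p-\bar u(y_n).$$
Its coordinates are at most $2$ in absolute value. Telescoping gives
$$\mathrm{err}(h_tw)=\mathrm{err}(y_t;w)+\sum_{t'=1}^t\langle d_{t'},r(h_{t',t}w)\rangle.\tag{13}$$
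For every usable $\sigma$,
$$\langle d_{t'},D(\sigma)\rangle=R(\sigma|y_{t'})\big(\mathrm{err}(y_{t'-1};z_{t'}\sigma)-\mathrm{err}(y_{t'};\sigma)\big).$$

Apply Lemma 2 to each term of the sum in (13), absorbing the incomplete end blocks and $w$ into $d$. Each expression in the lemma's hypothesis prescribes at most $M+2$ blocks and weights the others by $\nu$. By (12), the hypothesis holds with $\eta'=e^{O(TL)}\zeta$.

By Step 5, uncovered tasks have $|\gamma_i|\le4\epsilon_1/\alpha$. Also $\|\gamma\|\le8M/\alpha^2$. With $\epsilon_2=\xi\alpha^2/(64MH^2)$, we obtain
$$|\mathrm{err}(h_tw)|\le\xi/4+\xi/4+e^{O(\ell_0)}\zeta.$$
Choose $\zeta=e^{-C\ell_0}$. This proves (11). Since $\ell_0$ does not depend on $\zeta$, we have $Q_f=e^{O(\ell_0)}$, so $\eta=e^{-\ell}$ is small enough for (12).

**Step 7: Total variation.** Fix a $\theta$ that passes the test. By (11), $|\Xi|\le\xi R$ on all prefixes of its typical trajectories. By (10), the sum of $\pi_\theta|\Delta|$ over those trajectories is at most $(H+1)\xi\le\epsilon$. The atypical trajectories contribute at most $6\epsilon$ on average over $\theta$. Replacing $R$ by $P_*$ costs at most $\epsilon$. ∎

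## A.5 PROOF OF THEOREM 2

Throughout, $\lambda$ is sufficiently small. We use two actions and make any others duplicates. Let $\beta=\sqrt{\lambda\omega}$, and let $q=2^j\in[1/\beta,2/\beta)$. Take the largest $m$ such that $n=2^m-1$ and $K=jn$ satisfy $K\le1/(16\beta)$. Then $K\ge1/(48\beta)$.

**Step 1: A polynomial lock.** Let $f$ be a uniformly random multilinear polynomial on $\mathbb F_q^m$ with $f(0)=0$. A **pass** starts at $(x,y)=(0,0)$ and consists of $n$ moves of $j$ steps each.

In move $i$, the agent enters a slope $a\in\mathbb F_q$ bit by bit. On the last bit, a uniform $d\in\mathbb F_q\setminus\{0\}$ is drawn. It is added to coordinate $1+v_2(i)$ of $x$, where $v_2(i)$ is the exponent of $2$ in $i$. At the same time, $ad$ is added to $y$.

The state records the step number, $(x,y)$ and the bits entered. This defines a kernel $P_{\rm lock}$ on $\exp(O(\log^2(1/\lambda)))$ states that does not depend on $f$. Call a state **true** if $y=f(x)$, and **false** otherwise. Three facts hold.

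1. From a true state, entering the appropriate partial derivative of $f$ keeps the state true.
2. From a false state, any step leads to a true state with probability at most $1/(q-1)$. Indeed, the new error is affine in $d$ with a nonzero constant term.
3. Any fixed complete pass is true throughout with probability $q^{-n}=2^{-K}$ over $f$.

For fact 3, it suffices to show that a multilinear polynomial can take arbitrary values at the $2^m$ visited points. The two halves of the walk lie in distinct hyperplanes $x_m=\text{const}$. The restrictions to these hyperplanes can be chosen independently. Each half follows the schedule for $m-1$ variables, so induction applies.

**Step 2: The tasks.** Tasks $0,1,2$ have probabilities $1-2\omega,\omega,\omega$. There are two absorbing states, a goal and a trap. The reward is $1$ at the goal and $0$ elsewhere. All probability not assigned below leads to a deterministic wait of $\lceil\lambda^{-2}\rceil$ steps, followed by a return to the start.

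From the start, tasks $0,1,2$ enter the lock with probabilities $(1-\beta)\omega/(1-2\omega)$, $\beta$ and $0$, respectively. For a lock state $s$, put
$$b(s)=\beta\,\mathbf 1\{s\text{ is true}\},\qquad\bar b(s)=(1-\lambda)b(s)+2\beta^2\le2\beta.$$
With $R=(1-2\beta)P_{\rm lock}$, define the transitions between lock states by
$$P_1=P_2=R(s'|s,a)\frac{b(s')}{\bar b(s)},\qquad P_0=R(s'|s,a)\frac{1-b(s')}{1-\bar b(s)}.$$

Each row sums to at most one. For $P_0$, this follows from $\bar b\le2\beta$. For $P_1$ at a true state, it follows from $\bar b\ge\beta$. At a false state, fact 2 bounds the sum by $\beta/(2\beta^2(q-1))\le1$.

After the last lock step, task $1$ moves to the goal and task $2$ to the trap, each with probability $2\beta^2/\bar b(s)$.

**Step 3: What the agent sees.** First consider the idealized environment in which a redraw is forced during any wait that would otherwise contain none. Every attempt then starts with task law $p$. The lock is entered with probability $\omega$, and the posterior on entry is $(1-\beta,\beta,0)$.

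By induction, the posterior of $\{1,2\}$ at a lock state $s$ is $b(s)$ before the redraw and $\bar b(s)$ after it. The observed kernel is therefore exactly $R$. A complete pass is followed by absorption with probability $2\beta^2$.

The difference between the posteriors of tasks $1$ and $2$ is multiplied at each step by $(1-\lambda)b(s')/\bar b(s)$. After a false state, it is zero for the rest of the pass. Goal and trap are then equally likely.

On a pass that is true throughout, each factor equals $1-2\beta^2/\bar b\ge1-2\beta$. Given absorption, the goal then has probability at least
$$\tfrac12\big(1+(1-2\beta)^{K+1}\big)\ge\tfrac78.$$

Under any policy, each attempt absorbs with probability at least $\omega\beta^2\ge\lambda^3$. The expected absorption time is thus at most $2\lambda^{-5}\le2\lambda H$. The real and idealized episodes can be coupled except with probability $\lambda^{-3}e^{-1/\lambda}\le2^{-K}$. By fact 1, the optimal real value is at least $7/8-3\lambda$ for every $f$.

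**Step 4: Indistinguishability.** Let the reference environment have the observed transition law of Step 3, but with goal and trap always equally likely. It does not depend on $f$, and every policy has value at most $1/2$ in it. It agrees with the idealized environment until some complete pass is true throughout.

Run any learner for $N$ episodes, and then run its output for one more. In the reference environment, this run is independent of $f$. It contains at most $(N+1)\beta^{-2}$ complete passes in expectation. By fact 3 and the two couplings, the expected real value of the output, averaged over $f$, is at most
$$\tfrac12+(N+1)(1+\beta^{-2})2^{-K}.$$
For $N\le2^{K/2}$, this is less than $0.51$. A successful learner achieves at least $\frac34(\frac34-3\lambda)>0.55$ for every $f$. Hence $N>2^{K/2}\ge\exp(c/\sqrt{\lambda\omega})$. ∎
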